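# Optimal Hardness of Minimizing the Number of Filters in Convexified Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a convexified convolutional neural network (CCNN), the number of filters is the rank of the parameter matrix. The dual framework of Bai, Ke and Honorio aims to determine the smallest necessary rank automatically. We determine how closely any efficient method can approach this goal. For inputs with $p$ patches, $p$ filters always suffice to represent a CCNN. We prove that, for every $\varepsilon>0$, it is NP-hard to distinguish data that one filter separates with inverse polynomial margin from data that no network with $p^{1-\varepsilon}$ filters separates. The result holds for every nonconstant activation and for the kernels used in CCNNs. For the linear kernel, finding few filters stays hard when an optimal dual solution is supplied and the primal program has an optimum of rank one. A second reduction gives the same optimal gap, $1$ versus $p^{1-\varepsilon}$, for rank minimization of $p\times p$ matrices under linear equations, over the reals and over every fixed finite field. Both reductions are deterministic, and neither uses the PCP theorem.

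## 1 Introduction

The number of filters in a convolutional neural network (CNN) determines its size, the cost of a prediction, and the dimension passed to the next layer. Training a network of prescribed width is NP-hard in general [4]. Zhang, Liang and Wainwright [23] avoid this difficulty with *convexified convolutional neural networks* (CCNNs). They represent a network with $r$ filters by a matrix of rank at most $r$ and relax the rank to the nuclear norm. Filters are then extracted by truncating the solution at a rank chosen by hand.

Bai, Ke and Honorio [2] seek to remove that choice. Their *dual* framework (DCCNN) reads the number of filters from an eigenspace determined by the dual solution, with the aim of using no more filters than the data require. This aim raises three questions.

- The nuclear norm finds the minimum rank under conditions such as restricted isometry [18]. Without such conditions, can an efficient method approximate the minimum number of filters within a useful factor?
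- A kernel filter can take arbitrary values on finitely many patches, so it is far more flexible than a neuron. Does this flexibility make the problem easier?
- Suppose the relaxation is exact and its dual has been solved. Can a small network then be recovered?

In this paper we show that, unless $\mathrm P=\mathrm{NP}$, the answer to each question is no. Even when one filter suffices, an efficient algorithm cannot save a fixed power of $p$ over the trivial solution, which gives each of the $p$ patches its own filter and shares no weights.

**Related works.** Rank minimization contains the search for sparse solutions of linear systems. Amaldi and Kann [1] showed that this search is hard to approximate within $2^{\log^{1-\varepsilon}p}$ unless NP has quasipolynomial algorithms. We know of no earlier polynomial hardness factor for rank minimization over the reals. Over finite fields, hardness of the nearest codeword problem transfers in the same way, but we know of no such result with exponent close to one.

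The closest recent work is by Guruswami, Ren and Tang [9]. For a subspace of $p\times p$ matrices over a finite field of characteristic two that contains a matrix of rank one, they rule out finding rank $p^{o(1/\log\log p)}$, assuming NP has no subexponential algorithms. Their problem is homogeneous, whereas ours is affine. Hardness results for the more restricted problem of matrix completion appear in [6, 11].

Among the precedents for our methods, Pitt and Warmuth [16] obtained large gaps for consistent automata without PCPs, and Umans [22] used dispersers to amplify gaps in minimization problems. Our first reduction uses the expanders of Guruswami, Umans and Vadhan [10], with pairwise consistency constraints in the spirit of Sherali and Adams [20]. Our second starts from the sparse polynomial encodings of Plaisted [17] and of Kipnis and Shamir [13]. It also uses Kronecker's correspondence between Hankel rank and linear recurrences, and the evaluation of a recurrence through its subsequences, as in [5].

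**Summary of contributions.**

- We prove that the minimum number of filters is NP-hard to approximate within $p^{1-\varepsilon}$, and within $n^{1/2-\varepsilon}$ for $n$ samples. Both exponents are optimal (Theorem 1).
- We show that an optimal dual solution does not help, even when the convex relaxation is exact (Theorem 2).
- We determine the approximability exponent of affine rank minimization. Under the exponential time hypothesis, even the factor $p/\operatorname{polylog}p$ is out of reach (Theorem 3).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|_*$ for the nuclear norm, $\|\cdot\|_2$ for the spectral or Euclidean norm, and $\langle Z,A\rangle=\operatorname{Tr}(Z^\top A)$. Standard basis vectors are denoted by $\mathbf e_\sigma$.

### 2.2 Convolutional Neural Networks and Their Filters

A dataset consists of samples $(\mathbf x_i,y_i)$, $1\le i\le n$, with $y_i\in\{-1,1\}$. Each input has $p$ patches $z_1(\mathbf x),\dots,z_p(\mathbf x)\in\mathbb R^d$. Patches are disjoint except in Remark 2. A *network with $r$ filters* is a function

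$$
f(\mathbf x)=\sum_{k=1}^r\sum_{j=1}^p L_{jk}\,\psi_k\big(z_j(\mathbf x)\big),\tag{1}
$$

where $L\in\mathbb R^{p\times r}$ and the filters $\psi_k:\mathbb R^d\to\mathbb R$ are **arbitrary functions**. A two-layer CNN with activation $\rho$ has $\psi_k(\mathbf z)=\rho(\mathbf w_k^\top\mathbf z)$. A network *separates* the data if $y_if(\mathbf x_i)>0$ for all $i$.

### 2.3 Convexified Convolutional Neural Networks

Let $\phi$ be the feature map of a kernel, and let $\Phi(\mathbf x)$ have columns $\phi(z_j(\mathbf x))$. A CCNN is a function $\langle\Phi(\mathbf x),A\rangle$. It has the form (1) with $r=\operatorname{rank}A$. For the hinge loss, the primal and dual programs of [2] are

$$
\min_A\ \|A\|_*+c\sum_i\max\{0,\,1-y_i\langle\Phi(\mathbf x_i),A\rangle\},\tag{2}
$$

$$
\max_{0\le\alpha_i\le c}\ \sum_i\alpha_i\quad\text{subject to}\quad\Big\|\sum_i\alpha_iy_i\Phi(\mathbf x_i)\Big\|_2\le1.\tag{3}
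$$

The predictions of any CCNN on the data can be reproduced with at most

$$
\min\{p,\sqrt{2n}\}\tag{4}
$$

filters. The first bound holds because $A$ has $p$ columns. The second follows from the argument of Barvinok and Pataki [3, 14]. Write $A=WL^\top$ with $r=\operatorname{rank}A$ columns in each factor. If $r(r+1)/2>n$, there is a nonzero symmetric $\Delta$ such that the predictions of $W(I+t\Delta)L^\top$ do not depend on $t$. Some real $t$ makes $I+t\Delta$ singular, which lowers the rank.

### 2.4 The Starting Problem

Our reductions start from positive 1-in-3-SAT, which is NP-complete [19]. A *formula* is a nonempty list of triples of distinct Boolean variables. It is *satisfiable* if some assignment makes exactly one variable true in every triple. By adding unused variables, we may assume that there are $N$ variables, at most $N$ triples, and that $N$ exceeds any given constant.

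## 3 Main Results

We state the results with proof sketches. Complete proofs are in Appendices A–C.

### 3.1 Minimizing the Number of Filters

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a deterministic polynomial-time map from formulas to datasets such that $d\le p$, $n\le p^2$, every patch is a standard basis vector, and the following hold.*

1. *If the formula is satisfiable, there are $\mathbf u\in\{0,1\}^d$ and $\mathbf v\in\mathbb Z^p$, with $\sum_jv_j=0$ and $|v_j|\le p^4$, such that*
$$
y_i\sum_{j=1}^p v_j\,\mathbf u^\top z_j(\mathbf x_i)\ge1\qquad\text{for all }i.
$$
2. *If the formula is unsatisfiable, no network of the form (1) with at most $p^{1-\varepsilon}$ filters separates the data.*

*Proof Sketch:* An assignment describes a walk through partial sums in an exponentially large group. It satisfies the formula exactly when the walk ends at a given target. We compress the group with a family of additive hash functions. For each *pair* of hash functions we require a unit flow to the hashed target. All flows involving a given hash function share one capacity vector in each layer. We place that vector on the diagonal of a matrix, so low rank forces it to be nearly sparse.

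For each group element, call a hash function exceptional if it is among the $\eta$ fraction that give the element the most capacity. A walk can reach a false target only if both of its hash functions become exceptional. By expansion, the elements at which this can first happen have total weight about $1/\eta$, while two independent hash functions are both exceptional with probability at most $\eta^2$. Each layer therefore contributes about $\eta$, which is too little to carry a unit flow. ∎

By (4), the exponents in $p^{1-\varepsilon}$ and in the resulting bound $n^{(1-\varepsilon)/2}$ cannot be improved. Part 2 places no restriction on norms or margins.

**Remark 1 (activations and kernels).** The single filter in part 1 can be realized with any nonconstant activation. Choose $t_0,t_1$ with $\rho(t_0)\ne\rho(t_1)$. Take $\mathbf w=t_0\mathbf 1+(t_1-t_0)\mathbf u$ and output weights $\mathbf v/(\rho(t_1)-\rho(t_0))$. The constant term cancels because $\sum_jv_j=0$.

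The filter can also be realized with any kernel whose Gram matrix on the standard basis is nonsingular. This includes the linear, Gaussian and inverse polynomial kernels. For these three, with fixed kernel parameters, the resulting matrix has nuclear norm polynomial in $p$.

**Remark 2 (overlapping patches).** The theorem extends to stride one and any fixed filter width $\kappa$ on sequences with $d$ channels. Insert blank symbols so that each original position lies in $\kappa$ windows and no window contains two original positions. The matrix in (10) becomes a sum over $\kappa$ offsets, so its rank is at most $\kappa$ times the number of filters. The filter in part 1 reads a single offset.

The next corollary concerns algorithms whose output networks can be evaluated in polynomial time.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, linear networks with one filter are not PAC learnable by networks with $p^{1-\varepsilon}$ filters, even in time polynomial in the inverse margin.*
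2. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given data separated by one linear filter, always finds a network with at most $p^{1-\varepsilon}$ filters and exponential loss $\frac1n\sum_ie^{-y_if(\mathbf x_i)}\le0.99$.*

With $p$ filters, both tasks can be solved by linear programming. In part 2, the zero network has loss $1$, and one filter achieves arbitrarily small loss.

### 3.2 Recovering the Filters from the Dual Solution

The difficulty persists when the relaxation is exact.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and use the linear kernel. An algorithm is given a dataset, the parameter $c$, and an optimal solution of (3). It is promised that (2) has an optimal solution with rank one and zero loss. Unless $\mathrm P=\mathrm{NP}$, it cannot always find, in polynomial time, a rational matrix of rank at most $p^{1-\varepsilon}$ that separates the data.*

*Proof Sketch:* We embed the instance of Theorem 1 in an off-diagonal block and add one sample that bounds the trace from below. That sample alone supports an optimal dual solution, which does not depend on the satisfying assignment. ∎

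On these instances the recovery algorithm of [2] returns all $p$ filters. They belong to the degenerate case that its analysis sets aside. Theorem 2 shows that no efficient modification can handle this case substantially better.

### 3.3 Extension to Rank Minimization under Linear Equations

The proof of Theorem 1 depends on inequalities, since its flows must be nonnegative. Exact interpolation provides only equations. It is the affine rank minimization problem of [18], known over finite fields as MinRank, and it needs a different argument.

**Theorem 3.** *Let $\mathbb F$ be $\mathbb R$ or a fixed finite field. Consider systems $\langle Z_i,A\rangle=y_i$ in an unknown $A\in\mathbb F^{p\times p}$, with coefficients and right-hand sides in $\mathbb F$ (rational if $\mathbb F=\mathbb R$). For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish systems with a solution of rank one from systems with no solution of rank at most $p^{1-\varepsilon}$.*

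*Under the exponential time hypothesis, there is a constant $C$ such that no polynomial-time algorithm makes this distinction with $p/(\log p)^C$ in place of $p^{1-\varepsilon}$.*

*Proof Sketch:* A Hankel matrix of low rank describes a linear recurrence sequence. A short chain of such matrices certifies the values of that sequence along an arithmetic progression with exponentially large step. This lets us apply a sparse polynomial of exponential degree to the sequence and require that the result vanish on the progression. A recurrence sequence of order $r$ that vanishes on the multiples of more than $\log_2r$ pairwise coprime integers is eventually zero. Logarithmically many chains per monomial therefore certify that a family of sparse polynomials has a common root, which is NP-hard to decide. ∎

## 4 Conclusion

Convexification makes it tractable to fit a two-layer convolutional model. It does not make it tractable to fit one with approximately the fewest filters: in the worst case, the elementary bound (4) has the best possible exponents. A guarantee that a recovery procedure uses few filters must therefore rest on assumptions about the data.

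Some questions remain. Theorem 1 forces one classification error, and we do not prove hardness for a constant fraction of errors. Theorem 3 concerns exact equations, and its real solution of rank one is in general irrational. Our reductions do not cover matrix completion or the homogeneous problem of [9].

## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

[2] S. Bai, C. Ke and J. Honorio. Dual convexified convolutional neural networks. arXiv:2205.14056, 2022.

[3] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 1995.

[4] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

[5] A. Bostan and R. Mori. A simple and fast algorithm for computing the $N$-th term of a linearly recurrent sequence. *SOSA*, 2021.

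[6] D. Chawin and I. Haviv. Improved NP-hardness of approximation for orthogonality dimension and minrank. *STACS*, 2023.

[7] M. Cheraghchi. *Applications of Derandomization Theory in Coding*. PhD thesis, EPFL, 2010.

[8] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[9] V. Guruswami, X. Ren and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[10] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.

[11] M. Hardt, R. Meka, P. Raghavendra and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

[12] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[13] A. Kipnis and A. Shamir. Cryptanalysis of the HFE public key cryptosystem by relinearization. *CRYPTO*, 1999.

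[14] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 1998.

[15] L. Pitt and L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.

[16] L. Pitt and M. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *JACM*, 1993.

[17] D. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science*, 1984.

[18] B. Recht, M. Fazel and P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.

[19] T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[20] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.

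[21] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 1990.

[22] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[23] Y. Zhang, P. Liang and M. Wainwright. Convexified convolutional neural networks. *ICML*, 2017.

## A Detailed Proof of Theorem 1

### A.1 Hashing the Partial Sums

Fix an integer $m\ge2$ with $6m+14\le\varepsilon m^2$. Implied constants may depend on $m$, and $N$ is large in terms of $m$. Choose powers of three $h,q$ with

$$
N^m\le h<3N^m,\qquad N^4h\le q<3N^4h,
$$

and set

$$
K=h^m,\qquad B=q^m,\qquad r=\lfloor K/N^4\rfloor,\qquad\eta=N^{-2},\qquad\delta=(NB)^{-2}.
$$

Let $G$ be the additive group of polynomials of degree less than $N$ over $\mathbb F_q$, identified with their coefficient vectors. Number the variables $0,\dots,N-1$. Let $g_i\in G$ be the incidence vector of the triples containing variable $i$, and let $g_*$ be the incidence vector of all triples. A sum of three bits is $1$ modulo $3$ only if it equals $1$. Hence the formula is satisfiable if and only if

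$$
\sum_ib_ig_i=g_*\quad\text{for some }\mathbf b\in\{0,1\}^N.\tag{5}
$$

Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$. In characteristic three it can be found in deterministic polynomial time [21]. For a *seed* $s\in\mathbb F_q$, define $H_s:G\to\mathbb F_q^m$ by

$$
H_sg=\Big(g(s),\ (g^h\bmod E)(s),\ \dots,\ (g^{h^{m-1}}\bmod E)(s)\Big).
$$

Each $H_s$ is additive because $h$ is a power of the characteristic, an observation also used in [7]. We call the $B$ elements of $\mathbb F_q^m$ *buckets*.

**Lemma 1** ([10, Theorem 3.3]). *Every $Y\subseteq G$ with $|Y|\le h^m$ satisfies*
$$\sum_{s\in\mathbb F_q}|H_s(Y)|\ge\big(q-(N-1)(h-1)m\big)|Y|.$$

Since $Nhm/q\le m/N^3\le\eta/2$, we obtain

$$
\sum_s|H_s(Y)|\ge(1-\eta/2)\,q\,|Y|\qquad\text{whenever }|Y|\le K.\tag{6}
$$

Taking $|Y|=2$ shows that two distinct elements collide for at most $\eta q$ seeds.

### A.2 A System of Flows

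The unknowns are real $B\times B$ matrices indexed by buckets. They are the *flows* $F^{s,t}_{i,b}$ and the *capacities* $C^s_i$, for $0\le i<N$, $b\in\{0,1\}$ and $s,t\in\mathbb F_q$. For $0\le i<N$ put

$$
\mathrm{Out}^{s,t}_i(a,a')=\sum_bF^{s,t}_{i,b}(a,a'),\qquad
\mathrm{In}^{s,t}_{i+1}(a,a')=\sum_bF^{s,t}_{i,b}(a-bH_sg_i,\ a'-bH_tg_i).
$$

Let $\mathrm{In}^{s,t}_0$ be the indicator of $(0,0)$, and let $\mathrm{Out}^{s,t}_N$ be the indicator of $(H_sg_*,H_tg_*)$. We impose the following constraints for all indices.

- **(C1)** $F^{s,t}_{i,b}(a,a')\ge0$.
- **(C2)** $\mathrm{In}^{s,t}_i(a,a')=\mathrm{Out}^{s,t}_i(a,a')$, for $0\le i\le N$.
- **(C3)** $F^{s,t}_{i,b}(a,a')=F^{t,s}_{i,b}(a',a)$.
- **(C4)** $\sum_{a'}\mathrm{Out}^{s,t}_i(a,a')\le C^s_i(a,a)$, for $i<N$.
- **(C5)** $\operatorname{Tr}C^s_i\le1$, and $C^s_i(a,a')=0$ for $a\ne a'$.

Suppose $\mathbf b$ satisfies (5), and let $\gamma_i=\sum_{j<i}b_jg_j$. Set $F^{s,t}_{i,b_i}(H_s\gamma_i,H_t\gamma_i)=1$ and $C^s_i(H_s\gamma_i,H_s\gamma_i)=1$, with all other entries zero. By additivity this satisfies (C1)–(C5). We call it the *intended solution*. Each of its matrices has at most one nonzero entry.

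**Lemma 2.** *If the formula is unsatisfiable and each constraint holds up to additive error $\delta$, then some $C^s_i$ has rank greater than $r$.*

*Proof.* Suppose that every $C^s_i$ has rank at most $r$.

**Step 1: nonnegative flows.** Replace each flow entry by its positive part, and redefine In and Out accordingly. Each entry changes by at most $\delta$. Now (C2) holds up to $5\delta$, (C3) up to $\delta$, and (C4) up to $(2B+1)\delta$. Put $c^s_i(a)=C^s_i(a,a)+5B\delta$. For $i<N$,

$$
\sum_{a'}\mathrm{Out}^{s,t}_i(a,a')\le c^s_i(a),\qquad
\sum_a\mathrm{Out}^{s,t}_i(a,a')\le c^t_i(a').\tag{7}
$$

The second inequality uses (C3), at an extra cost of $2B\delta$. In particular $c^s_i\ge0$. By (C5), $\sum_ac^s_i(a)\le1+\delta+5B^2\delta\le2$.

**Step 2: light buckets carry little capacity.** The principal submatrix of $C^s_i$ on $\{a:C^s_i(a,a)>B\delta\}$ is strictly diagonally dominant, hence nonsingular. This set therefore has at most $r$ elements. All other buckets have $c^s_i(a)\le6B\delta$. With $\lambda=8N^2/K$, it follows that

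$$
\sum_{a:\ c^s_i(a)<\lambda}c^s_i(a)\le r\lambda+6B^2\delta\le\frac{14}{N^2}.\tag{8}
$$

**Step 3: few group elements are heavy for many seeds.** For $i<N$ and $\gamma\in G$, let $\theta_i(\gamma)$ be the $\lceil\eta q\rceil$-th largest of the $q$ numbers $c^s_i(H_s\gamma)$. Define the exceptional seeds by

$$
S_i(\gamma)=\{s:c^s_i(H_s\gamma)>\theta_i(\gamma)\}.
$$

For the last layer, put $S_N(\gamma)=\{s:H_s\gamma=H_sg_*\}$ if $\gamma\ne g_*$, and $S_N(g_*)=\varnothing$. All these sets have size at most $\eta q$.

Fix $i<N$. For $z\ge\lambda$ let $Y_z=\{\gamma:\theta_i(\gamma)\ge z\}$. For each seed, at most $2/z$ buckets have $c^s_i(a)\ge z$. Each element of $Y_z$ falls into such a bucket for at least $\eta q$ seeds. For $Y\subseteq Y_z$ with $|Y|\le K$, inequality (6) therefore gives

$$
(1-\eta/2)\,q|Y|\le\sum_s|H_s(Y)|\le\frac{2q}{z}+(1-\eta)\,q|Y|.
$$

Thus $|Y|\le4/(\eta z)\le K/2$. So $Y_z$ has no subset of size $K$, and the bound applies to $Y_z$ itself. Since $\theta_i\le2$,

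$$
\sum_{\gamma:\ \theta_i(\gamma)\ge\lambda}\theta_i(\gamma)
=\lambda|Y_\lambda|+\int_\lambda^2|Y_z|\,dz\le\frac4\eta(1+\ln K).\tag{9}
$$

**Step 4: a random walk in $G$.** Choose $s,t$ independently and uniformly, and start at $\gamma_0=0$. At layer $i$, evaluate all flow quantities for the pair $(s,t)$ at $(H_s\gamma_i,H_t\gamma_i)$. The walk *survives* the layer with probability $\min\{1,\mathrm{Out}_i/\mathrm{In}_i\}$, and otherwise stops. If it survives and $i<N$, it chooses $b$ with probability $F_{i,b}/\mathrm{Out}_i$ and moves to $\gamma_{i+1}=\gamma_i+bg_i$.

Fix $s,t$. We claim that the probability of arriving at layer $i$ with hashes $(a,a')$ is at most $\mathrm{In}_i(a,a')$. This holds for $i=0$. If it holds for $i$, the probability of surviving there is at most $\mathrm{Out}_i(a,a')$, and the probability of leaving by choice $b$ is at most $F_{i,b}(a,a')$. Additivity then gives the claim for $i+1$. In particular, a zero denominator is met with probability zero.

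The probability of stopping at a given layer is at most

$$
\sum_{a,a'}\max\{0,\ \mathrm{In}_i(a,a')-\mathrm{Out}_i(a,a')\}\le5\delta B^2=\frac5{N^2}.
$$

Let $\pi^{s,t}_i(\gamma)$ be the probability, given $s,t$, of surviving layer $i<N$ at $\gamma$. By (7),

$$
\pi^{s,t}_i(\gamma)\le\min\{c^s_i(H_s\gamma),\,c^t_i(H_t\gamma)\}.
$$

This minimum is at most $\theta_i(\gamma)$ unless both seeds lie in $S_i(\gamma)$.

**Step 5: the first layer at which both seeds are exceptional.** Let $\mathcal E_i$ be the event that $i$ is the first layer that the walk survives with $s,t\in S_i(\gamma_i)$. The formula is unsatisfiable, so $\gamma_N\ne g_*$. A walk that survives layer $N$ agrees with $g_*$ under both hashes. Hence some $\mathcal E_i$ occurs whenever the walk survives all layers.

Clearly $\Pr(\mathcal E_0)\le\eta^2$. On $\mathcal E_{i+1}$, the walk survives layer $i$ with at least one seed outside $S_i(\gamma_i)$. We distinguish two cases.

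If $\theta_i(\gamma_i)<\lambda$, then one of its two buckets has capacity below $\lambda$. By (7) and (8), this has probability at most $28/N^2$.

For the other case, fix $\gamma$ with $\theta_i(\gamma)\ge\lambda$. The event $\mathcal E_{i+1}\cap\{\gamma_i=\gamma\}$ requires

$$
(s,t)\in\big(S_{i+1}(\gamma)^2\cup S_{i+1}(\gamma+g_i)^2\big)\setminus S_i(\gamma)^2.
$$

At most a $2\eta^2$ fraction of pairs qualify, and each has $\pi^{s,t}_i(\gamma)\le\theta_i(\gamma)$. Summing over $\gamma$ with (9) and adding the first case gives

$$
\Pr(\mathcal E_{i+1})\le\frac{28}{N^2}+8\eta(1+\ln K).
$$

Either the walk stops or some $\mathcal E_i$ occurs. Therefore

$$
1\le\frac{5(N+1)}{N^2}+\eta^2+\frac{28+8(1+\ln K)}{N}.
$$

Since $\ln K=O(\log N)$, this is false for large $N$. ∎

### A.3 From the System to a Dataset

**Strict inequalities.** Let $J$ be the least integer with $2^{J-1}\ge1/\delta$. Introduce scalar unknowns $\tau_0$ and $\tau_j,\tau'_j$ for $1\le j\le J$. Require

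$$
\tau_0>0,\qquad \tau_1,\tau_1'>\tau_0,\qquad \tau_j,\tau'_j>\tau_{j-1}+\tau'_{j-1}\quad(2\le j\le J).
$$

These imply $0<\tau_0<\delta\tau_J$.

Write each constraint (C1)–(C5) as one or two inequalities of the form $\ell\ge0$, and discard the identities in (C3). Replace the constant $1$ in $\ell$ by $\tau_J$, and require $\ell+\tau_0>0$. Any solution of this strict system, divided by $\tau_J$, satisfies (C1)–(C5) up to $\delta$.

**Rows and columns.** Give each unknown matrix its own $B$ rows and its own $B$ columns. Put the scalar unknowns in one further row, each in its own column. Every scalar unknown or matrix entry $\xi$ now has a row $\sigma(\xi)$ and a column $j(\xi)$.

Each strict inequality has the form $\sum_\xi\epsilon_\xi\,\xi>0$ with $\epsilon_\xi\in\{-1,1\}$, and its unknowns lie in *distinct columns*. Indeed, from any one matrix it uses a single entry, a row, the diagonal, or two entries $(a,a')$ and $(a',a)$ with $a\ne a'$.

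**Samples.** Patches are basis vectors indexed by the rows and by one extra blank symbol $\circ$. Each column $j$ provides two patch positions, $(j,+1)$ and $(j,-1)$. For each strict inequality we create two samples.

- The sample $\mathbf x^+$ has label $+1$. For each $\xi$ in the inequality, it has the patch $\mathbf e_{\sigma(\xi)}$ at position $(j(\xi),\epsilon_\xi)$.
- The sample $\mathbf x^-$ has label $-1$. It has the same patches at the positions $(j(\xi),-\epsilon_\xi)$.

All remaining patches equal $\mathbf e_\circ$.

**Unsatisfiable formulas.** Suppose a network (1) with at most $r$ filters separates the data. Define

$$
X(\sigma,j)=\sum_k\big(\psi_k(\mathbf e_\sigma)-\psi_k(\mathbf e_\circ)\big)\big(L_{(j,+1),k}-L_{(j,-1),k}\big).\tag{10}
$$

This matrix has rank at most $r$. For each strict inequality,

$$
0<f(\mathbf x^+)-f(\mathbf x^-)=\sum_\xi\epsilon_\xi\,X\big(\sigma(\xi),j(\xi)\big).
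$$

So the entries of $X$ solve the strict system, and every $C^s_i$ is a submatrix of $X$. Dividing by $\tau_J$ contradicts Lemma 2.

**Satisfiable formulas.** Multiply the intended solution by $3^J$, and set $\tau_0=1$ and $\tau_j=\tau'_j=3^j$. Every strict inequality then holds with slack at least $1$.

Let $u_\sigma=1$ on the row of the scalars and on each row containing a nonzero matrix entry. Let $u_\sigma=0$ elsewhere, including on the blank. Let $\bar v_j$ be the unique nonzero value of an unknown in column $j$, or zero if there is none. Each matrix has its own rows and columns and at most one nonzero entry, so every unknown satisfies $\xi=u_{\sigma(\xi)}\bar v_{j(\xi)}$.

Put $v_{(j,\pm1)}=\pm\bar v_j$. The entries of $\mathbf v$ sum to zero, and the network given by $\mathbf u,\mathbf v$ takes the values $\pm\sum_\xi\epsilon_\xi\xi$ on $\mathbf x^\pm$. Its margin is therefore at least $1$.

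**Size.** There are $2Nq^2+Nq$ unknown matrices. Thus $p=\Theta(Nq^2B)$, $d\le p$, and $n=O(Nq^2B^2)\le p^2$. The construction takes time polynomial in $N$. Since $2^J<4/\delta\le p^2$, the weights are at most $3^J\le p^4$.

Finally, $q=O(N^{m+4})$ and $B=O(N^{4m}K)$ give $p=O(N^{6m+13}r)$. Also $p\ge K\ge N^{m^2}$, so $p^\varepsilon\ge N^{6m+14}$. Hence $r\ge p^{1-\varepsilon}$ for large $N$. This proves Theorem 1. ∎

## B Detailed Proofs for Learning and Recovery

### B.1 Proof of Corollary 1

For part 1 we use the standard argument of [15]. Run the learner on the uniform distribution over the dataset of Theorem 1, with target error $1/(2n)$. Accept if its output has the permitted number of filters and separates the data. Satisfiable formulas are accepted with constant probability, and unsatisfiable formulas are never accepted. After normalizing $\mathbf u$ and $\mathbf v$, the margin is inverse polynomial in $p$, so the running time is polynomial.

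For part 2 we use boosting [8] on the dataset of Theorem 1 with parameter $\varepsilon/2$. Start with $f_0=0$. Given $f_t$, put

$$
\Psi_t=\sum_ie^{-y_if_t(\mathbf x_i)},\qquad w_i=e^{-y_if_t(\mathbf x_i)}/\Psi_t.
$$

Compute integers $n_i$ with $1000nw_i\le n_i\le1000nw_i+2$. Run the algorithm on the dataset with $n_i$ copies of sample $i$, and add its output $f$ to $f_t$. If the formula is satisfiable, then

$$
\frac{\Psi_{t+1}}{\Psi_t}=\sum_iw_ie^{-y_if(\mathbf x_i)}\le0.99\cdot1.002<0.995.
$$

After $O(\log n)$ rounds we have $\Psi_t<1$, so $f_t$ separates the data. It has $O(p^{1-\varepsilon}\log n)\le p^{1-\varepsilon/2}$ filters. No such network exists for an unsatisfiable formula, so this procedure decides satisfiability. ∎

### B.2 Proof of Theorem 2

Take the dataset of Theorem 1 with parameter $\varepsilon/2$, and let $Z_i\in\mathbb R^{d\times p}$ be its patch matrices. Put $P=d+p+1$ and $c=R=2p^9$. Form $P\times P$ patch matrices

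$$
\widetilde Z_i=\begin{pmatrix}0&Z_i&0\\0&0&0\\0&0&0\end{pmatrix},
$$

with diagonal blocks of sizes $d,p,1$, and keep their labels. Add the sample $\widetilde Z_0=I/R$ with label $+1$.

The vector with $\alpha_0=R$ and all other entries zero is feasible for (3) and has value $R$. If the formula is satisfiable, then $\|\mathbf u\|_2^2+\|\mathbf v\|_2^2\le R$. Choose a real $t$ so that $\mathbf g=(\mathbf u,\mathbf v,t)$ has squared norm $R$. The matrix $\mathbf g\mathbf g^\top$ has rank one, zero loss and nuclear norm $R$. By weak duality, both solutions are optimal, so the promise holds.

If the formula is unsatisfiable, the block of any separating matrix that pairs with the $Z_i$ has rank greater than $p^{1-\varepsilon/2}$. For large $p$, this exceeds $P^{1-\varepsilon}$. Running the supposed algorithm for its time bound and checking its output therefore decides satisfiability. ∎

## C Detailed Proof of Theorem 3

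Let $\mathbb E=\mathbb R$ if $\mathbb F=\mathbb R$. Otherwise let $\mathbb E$ be the extension of $\mathbb F$ of degree $N$, constructed by [21], with a basis $\beta_1,\dots,\beta_N$.

### C.1 Sparse Polynomials and Recurrences

The first lemma is essentially due to [17, 13]. Polynomials are given as lists of monomials, with exponents in binary.

**Lemma 3.** *From a formula one can compute in polynomial time an integer $M\ge1$ and a list $\mathcal P\subset\mathbb E[z]$ containing $z^M-1$, with the following property. The polynomials in $\mathcal P$ have a common root in the algebraic closure if and only if the formula is satisfiable. In the finite case, every common root lies in $\mathbb E$.*

*Proof.* Over $\mathbb R$, let $\pi_1,\dots,\pi_N$ be the first $N$ primes, let $M$ be their product, and put

$$
X_i(z)=\frac1{\pi_i}\sum_{a=0}^{\pi_i-1}z^{aM/\pi_i}.
$$

If $\omega$ is a primitive $M$-th root of unity, then $X_i(\omega^k)$ is $1$ when $\pi_i$ divides $k$ and $0$ otherwise. By the Chinese remainder theorem, every assignment arises in this way. Include $X_i+X_j+X_l-1$ for each triple.

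Over a finite field, take $M=|\mathbb E|-1$, so that the roots of $z^M-1$ are the nonzero elements of $\mathbb E$. The coordinate maps $X_i:\mathbb E\to\mathbb F$ are linear combinations of the $N$ monomials $z^{|\mathbb F|^e}$, $0\le e<N$, computable by linear algebra. Include all $X_i^2-X_i$. For each triple include $X_i+X_j+X_l-1$ and the three pairwise products. The common roots are exactly the satisfying assignments, none of which is zero. ∎

A sequence $\mu:\mathbb Z_{\ge0}\to\mathbb E$ has *order at most $r$* if $\mu(j)=\mathbf a^\top T^j\mathbf b$ for some $r\times r$ matrix $T$ and vectors $\mathbf a,\mathbf b$. A sequence satisfying a monic linear recurrence of degree at most $r$ has this form, by the companion matrix. We use three elementary facts.

- Orders are subadditive under sums.
- If $\mu$ has order at most $r$, so do $j\mapsto\mu(kj+a)$ and $j\mapsto\sum_aP_a\mu(j+a)$, for any polynomial $P=\sum_aP_az^a$.
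- A sequence of order at most $r$ whose first $r$ terms vanish is zero, by the Cayley–Hamilton theorem.

**Lemma 4.** *Let $Q_1,\dots,Q_D$ be pairwise coprime with product $Q$, and let $2^D>r$. If $\nu$ has order at most $r$ and vanishes on all nonnegative multiples of each $Q_k$, then $\nu(x)=0$ for every $x\ge Q$.*

*Proof.* Fix $x\ge Q$. For $S\subseteq\{1,\dots,D\}$, choose $0\le a_S<Q$ with $a_S\equiv0\pmod{Q_k}$ for $k\in S$ and $a_S\equiv x\pmod{Q_k}$ for $k\notin S$. Consider the $2^D\times2^D$ matrix with entries

$$
\nu(a_S+x-a_{S'})=(\mathbf a^\top T^{a_S})(T^{x-a_{S'}}\mathbf b).
$$

It has rank at most $r$, so it is singular. If $k\in S\setminus S'$, the argument is a multiple of $Q_k$ and the entry vanishes. Ordering subsets by size thus makes the matrix triangular. Every diagonal entry equals $\nu(x)$, so $\nu(x)=0$. ∎

### C.2 A System of Hankel Matrices

Fix $r\ge2$, let $D=\lfloor\log_2r\rfloor+1$, and let $\ell_1<\dots<\ell_D$ be the first $D$ primes. Let $Q_k$ be the least power of $\ell_k$ exceeding all exponents in $\mathcal P$. Put $Q=Q_1\cdots Q_D$, and let $Q_0$ be the least power of two exceeding $MQ$.

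A *node* is a pair $(\ell^e,a)$ with $\ell$ prime, $e\ge0$ and $0\le a<\ell^e$. It stands for the subsequence $j\mapsto\mu(\ell^ej+a)$. For $e\ge1$, its *parent* is $(\ell^{e-1},\,a\bmod\ell^{e-1})$ and its *digit* is $\lfloor a/\ell^{e-1}\rfloor$. The root is $(1,0)$.

Let $V$ consist of the nodes $(Q_k,a)$, for $1\le k\le D$ and every exponent $a$ occurring in $\mathcal P$, the node $(Q_0,MQ)$, and all their ancestors. Then $|V|$ is polynomial in $N$ and $D$.

Put $J=2r\ell_D$. For each $v\in V$, introduce an unknown $(r+1)\times(J+1)$ matrix $\mathcal H_v$ over $\mathbb E$. Impose the following linear equations.

- **(H1)** Each $\mathcal H_v$ is Hankel. Write its entries as $s_v(i+j)$, with $0\le i\le r$ and $0\le j\le J$.
- **(H2)** If $v=(\ell^e,a)$ has parent $v'$ and digit $t$, then $s_v(j)=s_{v'}(\ell j+t)$ for $0\le j<2r$.
- **(H3)** $\sum_aP_a\,s_{(Q_k,a)}(j)=0$ for $P\in\mathcal P$, $1\le k\le D$ and $0\le j<r$.
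- **(H4)** $s_{(Q_0,MQ)}(0)=1$.

**Lemma 5.** *If the formula is satisfiable, there is a solution in which every $\mathcal H_v$ has rank at most two in the real case and rank one in the finite case. If there is a solution in which every $\mathcal H_v$ has rank at most $r$, the formula is satisfiable.*

*Proof.* Let $\zeta$ be a common root of $\mathcal P$. The values $s_{(\ell^e,a)}(j)=\zeta^{\ell^ej+a}$ satisfy (H1)–(H4) and give matrices of rank one. In the real case, take real parts. This preserves the equations and gives rank at most two.

Conversely, suppose all ranks are at most $r$. The $r+1$ rows of $\mathcal H_v$ are dependent. Normalizing the last nonzero coefficient of a dependence gives a monic recurrence of degree at most $r$. Hence $s_v$ agrees on $\{0,\dots,J\}$ with an infinite sequence $\hat s_v$ of order at most $r$.

All indices in (H2) are at most $J$. So $\hat s_v(j)-\hat s_{v'}(\ell j+t)$ has order at most $2r$ and vanishes for $j<2r$. It is therefore zero. Let $\mu=\hat s_{(1,0)}$. Induction from the root gives

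$$
\hat s_{(\ell^e,a)}(j)=\mu(\ell^ej+a)\qquad\text{for all }j\ge0.
$$

In particular, (H4) gives $\mu(MQ)=1$.

For $P\in\mathcal P$, let $\nu_P(j)=\sum_aP_a\mu(j+a)$. The sequence $j\mapsto\nu_P(Q_kj)$ has order at most $r$, and its first $r$ terms vanish by (H3). So $\nu_P$ vanishes on the multiples of each $Q_k$. By Lemma 4, $\nu_P(x)=0$ for all $x\ge Q$.

The polynomials $P$ for which $\sum_aP_a\mu(x+a)=0$ for all $x\ge Q$ form an ideal of $\mathbb E[z]$. This ideal contains $\mathcal P$. It does not contain $1$, because $\mu(MQ)=1$. Hence the members of $\mathcal P$ have a nonconstant common divisor, and thus a common root. By Lemma 3, the formula is satisfiable. ∎

### C.3 Assembling a Single Matrix

In the real case, put $\kappa=2$ and $\omega_1=\omega_2=1$. In the finite case, put $\kappa=N^2$ and let $\omega_1,\dots,\omega_\kappa$ list the products $\beta_i\beta_j$.

Let $A$ be a square matrix over $\mathbb F$ of size $p=\kappa|V|(J+1)$. Designate $\kappa|V|$ submatrices $A_{v,e}$ of size $(r+1)\times(J+1)$, with pairwise disjoint rows and pairwise disjoint columns. Substitute

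$$
\mathcal H_v=\sum_{e=1}^{\kappa}\omega_eA_{v,e}
$$

into (H1)–(H4), and leave all other entries of $A$ unconstrained. In the finite case, each equation over $\mathbb E$ becomes $N$ equations over $\mathbb F$.

Suppose the formula is satisfiable. The solution in Lemma 5 can be written with $A_{v,e}=\mathbf a_{v,e}\mathbf b_{v,e}^\top$ for vectors over $\mathbb F$. In the real case, split each matrix of rank at most two into two terms. In the finite case, expand both factors of each rank-one matrix in the basis $\beta_i$. Concatenating the vectors $\mathbf a_{v,e}$ and the vectors $\mathbf b_{v,e}$, padded with zeros, gives a solution $A$ of rank one.

Suppose the formula is unsatisfiable. A solution with $\operatorname{rank}A\le r/\kappa$ would give $\operatorname{rank}\mathcal H_v\le r$ for every $v$, contradicting Lemma 5. So every solution has rank greater than $r/\kappa$.

We have $p\ge r$ and $r/\kappa\ge p/(N\log r)^{O(1)}$, and the construction takes time polynomial in $N$ and $r$. Taking $r$ to be a sufficiently large fixed power of $N$ gives $r/\kappa\ge p^{1-\varepsilon}$. This proves NP-hardness.

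Taking $r=2^{\lceil\sqrt N\rceil}$ gives $r/\kappa\ge p/(\log p)^C$ for a constant $C$. A polynomial-time distinguisher would then decide positive 1-in-3-SAT in time $2^{O(\sqrt N)}$. By the sparsification lemma [12] and the linear-size reduction from 3-SAT [19], this contradicts the exponential time hypothesis. ∎
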